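# Model Checking for Ordinary Differential Equations with Hidden States: Minimax Rates and Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a system of ordinary differential equations fails to fit, one wants to know which equation is wrong. We determine how accurately this can be decided when only some states are measured and other equations may be wrong as well. For identifiable nonlinear systems that satisfy a constant rank condition and a smoothness condition, we find the minimax separation rate for testing one parametric equation, and the minimax rate for estimating its error. The upper and lower bounds match up to constants. For a nondegenerate network, the exponents are computed from the interaction graph, through the difference of two maximal dynamic flows. This gives a criterion for when errors in the other equations cost power. For linear systems the results hold at every smoothness. For nonlinear systems we show that the smoothness threshold has the right order, because undetectable fast oscillations can conceal a slower error.

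## 1 Introduction

Mechanistic models in biology and engineering are often systems of ordinary differential equations (ODEs),

$$X'(t)=f(t,X(t);\theta),\qquad X(t)\in\mathbb R^p,\quad t\in[0,1].\tag{1.1}$$

Usually only part of the state can be measured. With a known matrix $C$, the data are

$$Y_i=CX(t_i)+\epsilon_i,\qquad i=1,\dots,n.\tag{1.2}$$

Liu, Fang and Zhu (2023) constructed a test for the whole system, and two tests for a single equation that start by smoothing the observed components. They pointed out a difficulty that regression does not have. All equations involve the same trajectory, so an error in one can be mistaken for an error in another. They called this *mixed components*, and listed the resulting loss of power as an open issue. The difficulty is greatest when states are hidden. A hidden state must be reconstructed through equations, and some of those are themselves in doubt. We ask how much power is then unavoidably lost.

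Three lines of earlier work bear on this question. In statistics, Hooker (2009) and Hooker and Ellner (2015) diagnosed lack of fit through estimated forcing functions, and Schötz and Siebel (2024) gave minimax lower bounds for estimating an entire vector field. In inverse problems, Ingster, Sapatinas and Suslina (2012) and Laurent, Loubes and Marteau (2012) found the rates for detecting a signal observed through a known linear operator. In control theory, rank conditions decide whether unknown inputs can be recovered from noiseless outputs (Sain and Massey, 1969; Di Benedetto, Grizzle and Moog, 1989). For generic linear systems with constant coefficients, van der Woude (1991) expressed the underlying invariants through disjoint paths. Kahl et al. (2019) and Kahl, Weber and Kschischo (2020) used such paths to decide when model errors can be localized. These last papers are the closest to ours. They characterize when localization is possible and note that it is ill-posed, but they do not determine how small an error can be localized from $n$ observations.

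Our main result determines this size. Let $\beta$ be the smoothness of the model errors. Let $a_u$ count the derivatives of the error of the tested equation, starting from order zero, that are determined by the current state and $u$ derivatives of the output. Suppose that $N$ output derivatives determine all the errors. Then the minimax separation rate is $n^{-\kappa}$, where

$$\kappa=\min_{1\le u\le N}\frac{2(\beta+a_{u-1})}{4\beta+4u+1}.\tag{1.3}$$

In general no single degree of ill-posedness describes the problem, and the minimizing $u$ changes with $\beta$.

For a network, $a_u$ has a simple form. Join doubtful equations to sensors by vertex-disjoint paths, earning $u$ for each path and paying $1$ for each edge. Then $a_u$ is the amount by which the best total falls when no path may start at the tested equation. In particular, a doubtful variable that has no influence on the tested equation can lower the exponent by competing for the same route to a sensor.

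Section 2 constructs the test and states the matching bounds. Section 3 gives the graph formula, examples, and a nonlinear obstruction at low smoothness. Section 4 concludes. The assumptions and all proofs are in the supplement.

## 2 Regularized matching-based test

### 2.1 The hypotheses and test statistic

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(0,1)$, and $\|\cdot\|_s$ for the norm of the Sobolev space $H^s(0,1)$.

Let $J\subset\{1,\dots,p\}$ index the *suspect* equations, and let its complement $I$ index the *trusted* ones. Only smoothness is assumed of the suspect states. For $\beta>0$, any radius $L>0$ and a smooth reference trajectory $X^0$, the model is

$$\mathcal X=\{X:\ X_I'=f_I(t,X),\ \ X_I(0)\in\mathcal V,\ \ \|X_J-X^0_J\|_{\beta+1}\le L\}.$$

Here $\mathcal V$ is a compact subset of $X_I^0(0)+V$ for a linear space $V$. Unknown parameters of the trusted equations are treated as constant states with unknown initial values. We reserve $\theta\in\Theta\subset\mathbb R^q$ for the remaining parameters of the tested equation $k\in J$. Its error and lack of fit are

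$$r_\theta(X)=X_k'-f_k(t,X;\theta),\qquad \delta(X)=\min_{\theta\in\Theta}\|r_\theta(X)\|.$$

Within $\mathcal X$, the hypotheses are

$$H_{0k}:\ \delta(X)=0,\qquad H_{1k}(\rho):\ \delta(X)\ge\rho.$$

Along a trajectory $X$, put $A(t)=\partial_xf(t,X(t);\theta)$. The tangent space and the linearized error are

$$\mathcal T(X)=\{\xi\in H^{\beta+1}:(\xi'-A\xi)_I=0,\ \xi_I(0)\in V\},\qquad \Lambda_\theta\xi=(\xi'-A\xi)_k.$$

To define the integers in (1.3), fix $t$. For $c=(c_1,\dots,c_u)\in(\mathbb R^p)^u$ and $0\le b<u$, let

$$\mathcal D_bc=c_{b+1}-\sum_{j=1}^b\binom bjA^{(b-j)}(t)c_j.$$

If $c$ is the jet $(\xi',\dots,\xi^{(u)})(t)$, then $(\xi'-A\xi)^{(b)}=\mathcal D_bc-A^{(b)}\xi$ at $t$. For a set $S$ of equations, define

$$\mathcal K_u(S)=\{c:\ Cc_l=0\text{ and }(\mathcal D_{l-1}c)_i=0\text{ for }1\le l\le u,\ i\notin S\}.$$

These are the perturbations that errors in $S$ can produce without changing $u$ derivatives of the output. Set $a_0=0$ and

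$$a_u=u-\dim\mathcal K_u(J)+\dim\mathcal K_u(J\setminus\{k\}).\tag{2.1}$$

The main assumptions are that these dimensions are constant, that $c_1=0$ on $\mathcal K_N(J)$ for some $N\ge1$, and that the model is identifiable. For nonlinear $f$ we also require $\beta\ge2N-2$. Supplement A gives the precise statements.

Take $\gamma=1/2$ for testing and $\gamma=1$ for estimation. Put

$$\omega_u=n^{1/(2\beta+2u+\gamma)},\qquad \kappa_\gamma=\min_{1\le u\le N}\frac{\beta+a_{u-1}}{2\beta+2u+\gamma},\qquad \rho_n=n^{-\kappa_\gamma}=\max_{1\le u\le N}\omega_u^{-\beta-a_{u-1}}.$$

Let $\phi_0=1$ and $\phi_j(t)=\sqrt2\cos(\pi jt)$. Let $\Gamma$ multiply the $j$th cosine coefficient by $w_j>0$, where

$$w_j^2=\sum_{u=1}^N\frac{\omega_u^{-\gamma}}{1+\pi^2j^2/\omega_u^2}.$$

Split the sample into parts $0,1,2$, each of size $n'=\lfloor n/3\rfloor$.

**Step 1.** From part 0, estimate the design density $\mu$ by a histogram $\hat\mu$ with $\lceil n^{1/3}\rceil$ cells, truncated below at $1/n$. Estimate $CX$ by a least squares fit $\hat y$, truncated at a bound for $CX$. Use piecewise polynomials of degree $\lceil\beta\rceil$ on $\lceil(n/\log n)^{1/(2\beta+3)}\rceil$ equal cells. From a countable set of smooth trajectories dense in $\mathcal X$, choose $\tilde X$ minimizing $\|C\tilde X-\hat y\|$ up to $1/n$.

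**Step 2.** Linearize at $\tilde X$. For $l=1,2$, compute

$$U_l=\sum_{j\ge0}w_j\phi_j\,\frac1{n'}\sum_{i\in\text{part }l}\phi_j(t_i)\frac{Y_i-C\tilde X(t_i)}{\hat\mu(t_i)},$$

$$\hat\xi_l=\arg\min_{\xi\in\mathcal T(\tilde X)}\big\{n\|U_l-\Gamma C\xi\|^2+\|\xi\|_{\beta+1}^2\big\},\qquad \hat r_{\theta,l}=r_\theta(\tilde X)+\Lambda_\theta\hat\xi_l.$$

**Step 3.** With a grid $\Theta_n\subset\Theta$ of mesh $1/n$, define

$$RM_n=\min_{\theta\in\Theta_n}\langle\hat r_{\theta,1},\hat r_{\theta,2}\rangle_+^{1/2}.$$

Step 2 is related to the penalized fits of Ramsay et al. (2007). Step 3 uses the familiar device of multiplying independent estimates. The weights $w_j$ allow one fit to operate at all $N$ critical frequencies.

### 2.2 Asymptotic properties

Let $\|\xi\|_*^2=n\|\Gamma C\xi\|^2+\|\xi\|_{\beta+1}^2$. Constants in $\lesssim$ do not depend on $n$, $\theta$ or the trajectories. The first lemma is the central deterministic inequality.

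**Lemma 1.** *Assume sets A and B. For every smooth $\tilde X\in\mathcal X$, every $\xi\in\mathcal T(\tilde X)$ and each fixed multi-index $\mathbf j$,*

$$\sup_{\theta\in\Theta}\|\partial_\theta^{\mathbf j}\Lambda_\theta\xi\|\lesssim\rho_n\|\xi\|_*.$$

The second shows that one linearization suffices.

**Lemma 2.** *Assume sets A and B. With probability tending to one uniformly over $X\in\mathcal X$, there is $\xi\in\mathcal T(\tilde X)$ with $\|\xi\|_{\beta+1}\lesssim1$ and*

$$\|(\mu/\hat\mu)C(X-\tilde X)-C\xi\|\lesssim n^{-1/2},\qquad \sup_\theta\|r_\theta(X)-r_\theta(\tilde X)-\Lambda_\theta\xi\|\lesssim\rho_n.$$

These lemmas give the upper bounds.

**Theorem 2.1.** *Assume sets A and B, and let $\alpha\in(0,1)$. There is a constant $K$ such that, for all large $n$ and all $X\in\mathcal X$, each of the following holds with probability at least $1-\alpha$.*

1. *With $\gamma=1/2$, $\ |RM_n-\delta(X)|\le Kn^{-\kappa_{1/2}}$.*
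2. *With $\gamma=1$, $\ \sup_\theta\|\hat r_{\theta,1}-r_\theta(X)\|\le Kn^{-\kappa_1}$.*

*In particular, rejecting when $RM_n>Kn^{-\kappa_{1/2}}$ has level $\alpha$ uniformly over $H_{0k}$, and power at least $1-\alpha$ uniformly over $H_{1k}(3Kn^{-\kappa_{1/2}})$.*

The next theorem shows that these rates are optimal for each individual system satisfying the assumptions.

**Theorem 2.2.** *Assume sets A and B, with uniform design and standard normal errors independent of the design.*

1. *For every $\alpha\in(0,1)$ there is $c_0>0$ such that, for large $n$, every test $\psi$ satisfies*
$$\mathrm E_{X^0}\psi+\sup_{X\in\mathcal X:\ \delta(X)\ge c_0n^{-\kappa_{1/2}}}\mathrm E_X(1-\psi)\ge1-\alpha.$$
2. *There is $c_0>0$ such that, for large $n$, every estimator $\hat r$ satisfies*
$$\sup_{X\in\mathcal X}\mathrm P_X\big(\|\hat r-r_{\theta_0}(X)\|\ge c_0n^{-\kappa_1}\big)\ge1/8.$$

*Here $X^0$ satisfies $H_{0k}$ with parameter $\theta_0$.*

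## 3 Particularity of checking ODE models with hidden states

### 3.1 Mixed components and disjoint paths

Suppose that $C$ selects the coordinates in a set $O$. For $j\ne i$, draw an edge $j\to i$ if $f_i$ depends on $x_j$.

A *linking from $S$* is a possibly empty family $\mathcal P$ of vertex-disjoint directed paths from $S$ to $O$. A vertex of $S\cap O$ counts as a path of length zero. Write $\#\mathcal P$ for the number of paths and $|\mathcal P|$ for the total number of edges. The linking is *complete* if $\#\mathcal P=|S|$. Define

$$W_u(S)=\max_{\mathcal P}\big\{u\cdot\#\mathcal P-|\mathcal P|\big\}.$$

This is the value of a maximal dynamic flow (Ford and Fulkerson, 1958), and it can be computed in polynomial time.

Let $\mathcal P$ be a maximizer, with starting set $S_0$ and terminal set $O_0$. Delete the rows $S_0$ and the columns $O_0$ from $\mathrm{Id}-zA$, and let $\Delta_{\mathcal P}(A)$ be the coefficient of $z^{|\mathcal P|}$ in the determinant. Each term of that determinant consists of a linking from $S_0$ onto $O_0$ together with disjoint cycles. Hence $\Delta_{\mathcal P}(A)$ is a signed sum of the distinct monomials $\prod_{j\to i}A_{ij}$ over the shortest such linkings.

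In particular, $\Delta_{\mathcal P}$ is a nonzero polynomial. If the shortest linking is unique, $\Delta_{\mathcal P}(A)\ne0$ says only that none of its interactions vanishes.

**Theorem 3.1.** *Suppose that $J$ has a complete linking. Let $N\ge1$ be the least integer for which $W_{N-1}(J)$ and $W_{N-1}(J\setminus\{k\})$ are attained by complete linkings. Then $N\le1+p-|O|$.*

*Suppose further that, for $S\in\{J,J\setminus\{k\}\}$, $1\le u\le N$ and all $t\in[0,1]$, $\theta\in\Theta$, $X\in\mathcal X$, some linking attaining $W_u(S)$ has $\Delta_{\mathcal P}(A(t))\ne0$. Then the rank assumption B2 holds, and*

$$a_u=W_u(J)-W_u(J\setminus\{k\}),\qquad 0\le u<N.$$

This identifies the cost of mixed components. Let $\ell(S)$ be the least total length of a complete linking from $S$, and put $d=\ell(\{k\})$. If $k$ were the only suspect equation, the testing exponent would be

$$\kappa^*=\frac{2\beta}{4\beta+4d+5}.$$

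**Corollary 3.1.** *In the setting of Theorem 3.1, $\ell(J)\ge\ell(J\setminus\{k\})+d$. If equality holds, then $\kappa_{1/2}=\kappa^*$ for every $\beta$. Otherwise $\kappa_{1/2}<\kappa^*$ for all sufficiently large $\beta$.*

The difference $\ell(J)-\ell(J\setminus\{k\})$ is an analogue of the essential orders of Commault et al. (1986).

### 3.2 Examples

In each example we assume sets A and B and the nonvanishing condition of Theorem 3.1.

**Example 1.** In the FitzHugh–Nagumo model, measure only the voltage, trust its equation, and test the recovery equation. Then $N=2$, $a_1=0$ and $\kappa_{1/2}=2\beta/(4\beta+9)$.

**Example 2.** Let the hidden states $k$ and $j$ both feed one observed vertex. Let $j$ also reach a second sensor along a separate chain of length $m$. With $J=\{j,k\}$,

$$W_u(J)=(u-1)_++(u-m)_+,\qquad W_u(\{j\})=(u-1)_+.$$

Doubting equation $j$ changes the exponent from $2\beta/(4\beta+9)$ to $2\beta/(4\beta+4m+5)$, although $X_j$ has no influence on $X_k$.

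**Example 3.** Let $k$ reach a sensor along a chain of length $d$. Let the other suspect state lie $b\ge1$ steps upstream of $k$, and let it reach a second sensor along a separate chain of length $m>b+d$. Then $N=m+1$ and $a_u=\min\{(u-d)_+,b\}$ for $u<N$. Therefore

$$\kappa_{1/2}=\min\Big\{\frac{2\beta}{4\beta+4d+5},\ \frac{2(\beta+b)}{4\beta+4m+5}\Big\}.$$

Mixing costs nothing up to $\beta=b(4d+5)/\{4(m-b-d)\}$, and it costs a power of $n$ above that value. For $b=d=4$ and $m=9$, the transition lies inside the range $\beta\ge2N-2$.

### 3.3 Nonlinear masking

The exponent (1.3) depends only on the linearized system. At low smoothness this is no longer true of the minimax rate. For $m\ge4$, consider the trusted equations

$$y_1^{(m)}=z_1,\qquad y_2^{(m)}=z_2,\qquad x^{(m)}=w,\qquad y_3'=x+z_2+z_1^2,\tag{3.1}$$

written as a first-order system with zero initial values. The suspect states are $w,z_1,z_2$, and the observed states are $y_1,y_2,y_3$. We test $w'=0$, with $X^0=0$.

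**Theorem 3.2.** *System (3.1) satisfies B2 and B3, with $N=2m+1$ and $a_u=0$ for $u<N$. If $\beta+1\le(N-1)/6$, then the lower bound in Theorem 2.2(1) holds with $\kappa_{1/2}$ replaced by the strictly smaller exponent*

$$\frac{\beta(\beta+1)}{(\beta+1+m)^2}.$$

Thus any theorem giving (1.3) for general nonlinear systems needs a smoothness threshold that grows linearly in $N$. In the proof, an undetectably fast oscillation of $z_1$ has a square whose slow part cancels the effect of the error.

## 4 Conclusion

We have determined the minimax rates for checking one equation and for estimating its error in a partially observed system. For nondegenerate networks the exponents depend only on the graph and on $\beta$, so sensor placements can be compared before data are collected.

Four issues remain. First, the exact nonlinear rate for $\beta<2N-2$ is open, and by Theorem 3.2 it can differ from (1.3). Second, we exclude trajectories along which the ranks change, and models that are only partly identifiable. Third, the test uses $\beta$ and a conservative critical value; adaptation, sharper calibration and efficient computation of Step 1 are not addressed. Fourth, the dimension $p$ is fixed.

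## Supplement

### A Assumptions

**Set A.**

1. The pairs $(t_i,\epsilon_i)$ are i.i.d. The density $\mu$ of $t_i$ is Lipschitz and positive on $[0,1]$. Also $\mathrm E(\epsilon_i\mid t_i)=0$, and each conditional moment of $|\epsilon_i|$ is bounded.
2. The function $f$ is $C^\infty$, $\partial_xf$ is bounded, $f_I$ does not depend on $\theta$, and $\Theta$ is a closed cube. The case $q=0$ is allowed. A polynomial model can be modified outside a ball containing its trajectories.
3. The trajectory $X^0\in\mathcal X$ is smooth, and $r_\theta(X^0)=0$ for exactly one $\theta=\theta_0$.

**Set B.** There is an integer $N\ge1$ for which the following hold.

1. Either $\beta\ge2N-2$, or $f$ is affine in $x$.
2. Eliminate the derivatives of $X_I$ by the trusted equations, so that the spaces $\mathcal K_u$, $u\le N$, are functions of $(t,\theta,X,X_J',\dots,X_J^{(N-2)})$. On a neighbourhood of the values these arguments take in the model, the dimensions of $\mathcal K_u(J)$, $u\le N$, and of $\mathcal K_u(J\setminus\{k\})$, $u<N$, are constant, and $c_1=0$ on $\mathcal K_N(J)$. For affine $f$, only $(t,\theta)$ is involved.
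3. The map $X\mapsto CX$ is injective on $\mathcal X$. Moreover, $|\xi_I(0)|\lesssim\|C\xi\|_{(1)}$ for all smooth $X\in\mathcal X$ and all $\xi\in\mathcal T(X)$, where $\|\cdot\|_{(1)}$ is the norm dual to $H^1$.

The inequality in B3 is void when $V=\{0\}$. Otherwise it says that the unknown initial values and parameters of the trusted equations are identified, to first order, by weighted integrals of the output. The initial values of the suspect states are unknown in all cases.

### B Notation and preliminary lemmas

Put $\partial^{-1}F(t)=\int_0^tF$. For $1\le\omega\le\infty$, let

$$\|F\|_{(\omega)}=\Big(\sum_j\frac{|\langle F,\phi_j\rangle|^2}{1+\pi^2j^2/\omega^2}\Big)^{1/2}=\sup\{\langle F,\phi\rangle:\|\phi\|^2+\omega^{-2}\|\phi'\|^2\le1\}.$$

This norm increases to $\|F\|$ as $\omega\to\infty$. By the choice of weights,

$$\|\xi\|_*^2=\sum_{u=1}^N\omega_u^{2\beta+2u}\|C\xi\|_{(\omega_u)}^2+\|\xi\|_{\beta+1}^2.\tag{B.1}$$

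We use three standard facts about Sobolev spaces:

- $\|F\|_s\lesssim\|F\|^{1-s/s'}\|F\|_{s'}^{s/s'}$ for $0\le s\le s'$;
- $\|FG\|_s\lesssim\|F\|_\infty\|G\|_s+\|F\|_s\|G\|_\infty$ for $s\ge0$;
- composition with a smooth function preserves bounded subsets of $H^s$ for $s\ge1$.

With Gronwall's inequality, they show that $\mathcal X$ is bounded in $H^{\beta+1}$ and compact in the uniform norm, and that its smooth elements are dense. When $\beta\ge2N-2$, the arguments in B2 range over a compact set.

**Lemma 3.** *Assume B2. Let $X\in\mathcal X$ be smooth, $\theta\in\Theta$ and $0\le u<N$.*

1. *We have $0\le a_u\le u$. At every $t$, $(\mathcal D_bc)_k=0$ for $c\in\mathcal K_u(J)$ and $b<a_u$.*
2. *There are an open interval $U\subset(0,1)$ and a smooth function $\Xi(t,s)$ on $[0,1]\times U$ with the following properties. Each $\Xi(\cdot,s)$ solves $(\xi'-A\xi)_I=0$, and $\Xi(s,s)=0$. Also $C\Xi(t,s)=O(|t-s|^{u+1})$, and $\Lambda_\theta\Xi(\cdot,s)$ vanishes to order exactly $a_u$ at $s$.*
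3. *If $u+1<N$, then $a_{u+1}\le a_u+1$.*

*Proof.* On $\mathcal K_u(J)$, the map $c\mapsto((\mathcal D_jc)_k)_{0\le j<u}$ has kernel $\mathcal K_u(J\setminus\{k\})$. Its rank is therefore $u-a_u$ at every $t$. Let $b$ be the first index whose coordinate is not identically zero for some $t$, with $b=u$ if there is none. The rank is at most $u-b$, so $b\le a_u$.

If $b=u$, then $a_u=u$. Take $\Xi_k=(t-s)^{u+1}$ and the other suspect coordinates zero. Obtain $\Xi_I$ from the linearized trusted equations with $\Xi_I(s,s)=0$. This proves parts 1 and 2 in this case.

If $b<u$, constant rank gives a smooth section $c(s)\in\mathcal K_u(J)$ on an interval $U$ with $(\mathcal D_bc(s))_k\ne0$. Put $\Xi_J(t,s)=\sum_{l\le u}c_{l,J}(s)(t-s)^l/l!$, and obtain $\Xi_I$ as before. The trusted equations determine the $I$-coordinates of a jet recursively, so the jet of $\Xi(\cdot,s)$ at $s$ is $c(s)$. Thus part 2 holds with $b$ in place of $a_u$.

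For $s_0\in U$ and $j\ge0$, consider

$$\xi^{[j]}(t)=\int_{s_0}^t\Xi(t,s)(s-s_0)^j\,ds.$$

Since $\Xi(t,t)=0$, the operator $\xi\mapsto\xi'-A\xi$ passes under the integral. Hence $\xi^{[j]}$ solves the linearized trusted equations, $C\xi^{[j]}=O(|t-s_0|^{u+2})$, and $\Lambda_\theta\xi^{[j]}$ vanishes to order exactly $b+j+1$ at $s_0$. Together with $c(s_0)$, these jets give image vectors whose first nonzero entries are at $b,\dots,u-1$. The rank is thus at least $u-b$, and $b=a_u$.

In either case the $(u+1)$-jet of $\xi^{[0]}$ lies in $\mathcal K_{u+1}(J)$, and $\Lambda_\theta\xi^{[0]}$ has order exactly $a_u+1$. Part 1 at level $u+1$ now gives part 3. ∎

**Lemma 4.** *Assume sets A and B, and linearize at a smooth $X\in\mathcal X$. Every smooth solution of $(\xi'-A\xi)_I=0$, with $\eta=C\xi$, satisfies identities*

$$\xi'=\sum_{l=1}^NP_l\eta^{(l)}+R\xi,\tag{B.2}$$

$$(\partial^{\mathbf j}_\theta\Lambda_\theta\xi)^{(b)}=\sum_{l=1}^vP_l\eta^{(l)}+R\xi\qquad(1\le v<N,\ 0\le b<a_v).\tag{B.3}$$

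*The coefficients depend on the identity but not on $\xi$. With $v=N$ in (B.2), they satisfy $\|P_l\|_{N+1}+\|R\|_N\lesssim1$. In addition, $\|R\|_{\beta+2-v}\lesssim1$ if $\beta\ge2N-2$, and all their Sobolev norms are bounded if $f$ is affine. Finally,*

$$\|\partial^{1-N}\xi\|_{(\omega)}\lesssim\|C\xi\|_{(\omega)}\qquad(\xi\in\mathcal T(X),\ 1\le\omega\le\infty).\tag{B.4}$$

*Proof.* Let $\mathbf M_v$ be the matrix whose kernel is $\mathcal K_v(J)$. For the jet $c$ of $\xi$, the entries of $\mathbf M_vc$ are $\eta^{(l)}$ and $(A^{(l-1)}\xi)_I$, $l\le v$. A linear map $G$ vanishing on the kernel satisfies $G=G\mathbf M_v^+\mathbf M_v$. The pseudoinverse $\mathbf M_v^+$ is smooth because the rank is constant.

Taking $Gc=c_1$ gives (B.2). Taking $Gc=(\mathcal D_bc)_k$, as Lemma 3 permits, and differentiating in $\theta$ gives (B.3).

The $P_l$ are constant if $v=1$. Otherwise they are smooth functions of $t$, $\theta$ and the derivatives of $X$ up to order $v-2$. The coefficient $R$ involves one more derivative. The bounds follow from $\beta+3-v\ge N+1$. For affine $f$ the coefficients do not involve $X$.

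For (B.4), first let $\xi$ be smooth and vanish near $0$. Given smooth $\phi$, let $g$ be the result of applying $F\mapsto\int_t^1F$ to $\phi$ a total of $N-1$ times. With $R$ from (B.2), solve

$$-\psi'-R^{\mathrm T}\psi=g,\qquad\psi(1)=0.$$

Then $\psi^{(i)}(1)=0$ for $i<N$, and $\|\psi\|_{N+j}\lesssim\|\phi\|_j$ for $j=0,1$. Integration by parts leaves no boundary terms, so

$$\langle\partial^{1-N}\xi,\phi\rangle=\langle\xi'-R\xi,\psi\rangle=\Big\langle\eta,\sum_l(-1)^l(P_l^{\mathrm T}\psi)^{(l)}\Big\rangle.$$

The last test function has $H^j$ norm $\lesssim\|\phi\|_j$ for $j=0,1$. This proves (B.4) for such $\xi$. Approximating $\xi_J$ in $L_2$ extends it to all $\xi$ with $\xi_I(0)=0$.

In general, subtract the solution $\xi^1$ with $\xi_J^1=0$ and $\xi_I^1(0)=\xi_I(0)$. By B3, $\|\xi^1\|_\infty\lesssim\|C\xi\|_{(1)}\le\|C\xi\|_{(\omega)}$, which completes the proof. ∎

The last lemma collects standard multiscale estimates. For $\psi\in C_c^\infty(0,1)$ and $\omega\in\{1,2,4,\dots\}$, put

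$$[F]_{\psi,\omega}^2=\sum_{i=0}^{\omega-1}\langle F,\omega^{1/2}\psi(\omega\cdot-i)\rangle^2.$$

**Lemma 5.**

1. *For each integer $M\ge1$ there are finite sets $\Psi_0,\Psi\subset C_c^\infty(0,1)$, with every element of $\Psi$ an $M$th derivative of a function in $C_c^\infty(0,1)$, such that*
$$\|F\|\lesssim\sum_{\psi\in\Psi_0}|\langle F,\psi\rangle|+\sum_{\psi\in\Psi}\sum_\omega[F]_{\psi,\omega}.$$
2. *$[F]_{\psi',\omega}=\omega^{-1}[F']_{\psi,\omega}$, and $[F]_{\psi^{(j)},\omega}\lesssim\omega^{-s}\|F\|_s$ for $0\le s\le j$.*
3. *$[PF^{(l)}]_{\psi,\omega}\lesssim\omega^l\|P\|_{l+1}\|F\|_{(\omega')}$ for $l\ge1$ and $\omega'\ge\omega$.*

*Proof.* Choose $\Psi_0=\{\varphi_j\}_{j<M}$ biorthogonal to $\{t^j\}_{j<M}$, and put $\Pi_1F=\sum_j\langle F,\varphi_j\rangle t^j$. Let $\Pi_\omega$ act by a rescaled copy of $\Pi_1$ on each of $\omega$ equal cells. These operators are uniformly bounded on $L_2$ and reproduce piecewise polynomials, so $\Pi_\omega F\to F$.

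The coefficients of $(\Pi_2-\Pi_1)F$ have the form $\langle F,\psi\rangle$, where $\psi\in C_c^\infty(0,1)$ annihilates polynomials of degree below $M$. Such a $\psi$ is an $M$th derivative as required. Rescaling and telescoping proves part 1.

Part 2 follows from integration by parts, the bound $[F]_{\psi,\omega}\lesssim\|F\|$, and interpolation.

For part 3, take $\phi=\sum_iz_i\omega^{1/2}\psi(\omega\cdot-i)$ with $\sum z_i^2=1$. Then $\langle PF^{(l)},\phi\rangle=\pm\langle F,(P^{\mathrm T}\phi)^{(l)}\rangle$, and $\|P^{\mathrm T}\phi\|_{l+j}\lesssim\|P\|_{l+1}\omega^{l+j}$ for $j=0,1$. ∎

### C The results in Section 2

#### C.1 Proof of Lemma 1

By density, let $\xi$ be smooth with $\|\xi\|_*\le1$. Put $\eta=C\xi$ and $\lambda=\partial_\theta^{\mathbf j}\Lambda_\theta\xi$. By (B.1), $\|\eta\|_{(\omega_u)}\le\omega_u^{-\beta-u}$ for $1\le u\le N$. Also $\|\lambda\|_\beta\lesssim1$.

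**Step 1: the state.** Let $F=\partial^{1-N}\xi$. We have $\|F\|_{\beta+N}\lesssim1$, and (B.4) gives $\|F\|_{(\omega_N)}\lesssim\omega_N^{-\beta-N}$. Interpolation gives $\omega_N^{-1}\|F'\|\lesssim\|F\|+\omega_N^{-\beta-N}$. Hence

$$\|F\|^2\le\|F\|_{(\omega_N)}\big(\|F\|+\omega_N^{-1}\|F'\|\big)\lesssim\omega_N^{-\beta-N}\big(\|F\|+\omega_N^{-\beta-N}\big).$$

So $\|F\|\lesssim\omega_N^{-\beta-N}$. Interpolating again,

$$\|\partial^{-l}\xi\|\lesssim\omega_N^{-\beta-1-l}\quad(0\le l<N),\qquad\|\xi\|_\infty\lesssim\|\xi\|_1\lesssim\omega_N^{-\beta}.\tag{C.1}$$

If $a_{N-1}=0$, then $\|\lambda\|\lesssim\omega_N^{-\beta}\le\rho_n$ and we are done. Assume that $a_{N-1}\ge1$.

**Step 2: one identity for each frequency band.** Apply Lemma 5(1) to $\lambda$, with $M\ge\beta+N+1$. After integration by parts, the terms from $\Psi_0$ are $\lesssim\|\partial^{1-N}\xi\|\lesssim\rho_n$.

Fix $\psi\in\Psi$ and put $\omega_0=\infty$. Assign to each dyadic $\omega>\omega_N$ the index $u$ with $\omega_{u+1}<\omega\le\omega_u$. Assign $u=N-1$ to each $\omega\le\omega_N$.

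If $a_u=0$, then $[\lambda]_{\psi,\omega}\lesssim\omega^{-\beta}$. The sum over this band is $\lesssim\omega_{u+1}^{-\beta}\le\rho_n$.

Otherwise put $b=a_u-1$, and let $v$ be the least index with $a_v>b$. Then $v\le u$ and $a_{v-1}\le b<v$. Write $\psi=\chi^{(b)}$ with $\chi\in C_c^\infty(0,1)$. Since $\omega\le\omega_v$, identity (B.3) and Lemma 5 give

$$[\lambda]_{\psi,\omega}\lesssim\omega^{v-b}\omega_v^{-\beta-v}+\omega^{-b}[R\xi]_{\chi,\omega}.\tag{C.2}$$

The first term sums over $\omega\le\omega_v$ to $O(\omega_v^{-\beta-b})$. This is $O(\rho_n)$ because $b\ge a_{v-1}$.

**Step 3: the second term for $\omega>\omega_N$.** We claim that $[R\xi]_{\chi,\omega}\lesssim\omega^{-\beta-1}$. For affine $f$ this follows from Lemma 5(2).

Otherwise, extend $R$ to the line and cut off its Fourier transform at $\omega$. The result $R_\omega$ satisfies

$$\|R-R_\omega\|\lesssim\omega^{v-\beta-2},\qquad\|R_\omega\|_{\beta+1}\lesssim\omega^{v-1},\qquad\|R_\omega\|_\infty\lesssim1.$$

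Lemma 5(2) and the product inequality yield

$$[R\xi]_{\chi,\omega}\lesssim\omega^{-\beta-1}\big(1+\omega^{v-1}\|\xi\|_\infty\big).$$

The exponent $(v-1)/(2\beta+2v+\gamma)$ increases in $v$. So $\omega^{v-1}\le\omega_v^{v-1}\le\omega_N^{N-1}\le\omega_N^\beta$, and (C.1) proves the claim. The second term of (C.2) therefore sums over the band to $O(\omega_{u+1}^{-\beta-a_u})=O(\rho_n)$.

**Step 4: the second term for $\omega\le\omega_N$.** Here $b+1=a_{N-1}\le N-1$. Apply Lemma 5(3) to $\partial^{-b-1}\xi$ with $l=b+1$. By (C.1),

$$\omega^{-b}[R\xi]_{\chi,\omega}\lesssim\omega\,\omega_N^{-\beta-2-b}.$$

The sum is $O(\omega_N^{-\beta-a_{N-1}})=O(\rho_n)$. There are finitely many bands, so the lemma follows. ∎

#### C.2 Proof of Lemma 2

We use Theorem 11.3 of Györfi et al. (2002). For a bounded regression function and bounded conditional variance, it states that truncated least squares over an $s$-dimensional linear space has mean integrated squared error $O(s\log n/n)$ plus eight times the squared approximation error. The approximation error here is $O(s^{-\beta-1})$. Since $\|C(X-\tilde X)\|\le2\|\hat y-CX\|+1/n$, we get, uniformly in $X$,

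$$\|C(X-\tilde X)\|=O_P\big((\log n/n)^{(\beta+1)/(2\beta+3)}\big)=o_P(n^{-1/4}).\tag{C.3}$$

Bernstein's inequality gives $\|\mu/\hat\mu-1\|_\infty=O_P(n^{-1/3}\sqrt{\log n})$. Hence $\|(\mu/\hat\mu-1)C(X-\tilde X)\|=o_P(n^{-1/2})$.

Let $\xi\in\mathcal T(\tilde X)$ have $\xi_J=X_J-\tilde X_J$ and $\xi_I(0)=X_I(0)-\tilde X_I(0)$. Then $\|\xi\|_{\beta+1}\lesssim1$. For affine $f$ we have $\xi=X-\tilde X$, the linearization is exact, and the proof is complete.

Otherwise put $e=\|X-\tilde X\|$. Taylor's formula and Gronwall's inequality give

$$\|X-\tilde X-\xi\|_\infty\lesssim e^2.\tag{C.4}$$

By interpolation and (B.4) with $\omega=\infty$,

$$e^{(\beta+N)/(\beta+1)}\lesssim\|\partial^{1-N}(X-\tilde X)\|\lesssim\|C(X-\tilde X)\|+e^2.$$

Compactness of $\mathcal X$, injectivity and (C.3) imply that $e=o_P(1)$ uniformly. The exponent on the left is less than $2$, so the term $e^2$ can be absorbed. As $N\le1+\beta/2$, we have $4(\beta+1)^2>(2\beta+3)(\beta+N)$. Thus (C.3) gives $e=o_P(n^{-1/4})$, and (C.4) proves the first bound.

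Finally, $\xi_k=X_k-\tilde X_k$, so the remainder in $r_\theta$ contains no derivative. Its norm is

$$\lesssim e\|X-\tilde X\|_\infty+e^2\lesssim e^{1+\beta/(\beta+1)}\le n^{-(2\beta+1)/(4\beta+4)}\le\omega_1^{-\beta}\le\rho_n.\qquad∎$$

#### C.3 Proof of Theorem 2.1

Condition on part 0 and work on the event of Lemma 2. Equip $\mathcal T(\tilde X)$ with the Hilbert norm $\|\cdot\|_*$. The map $B=\sqrt n\,\Gamma C$ from this space to $L_2$ has norm at most one. The normal equations say that $\hat\xi_l=B^*\sqrt n\,U_l$.

For $\zeta\in\mathcal T(\tilde X)$ we have $\langle\xi-B^*B\xi,\zeta\rangle_*=\langle\xi,\zeta\rangle_{\beta+1}$. Hence $\|\xi-B^*B\xi\|_*\lesssim1$. Lemma 2 also gives $\|\sqrt n\,\mathrm EU_l-B\xi\|\lesssim1$.

Put $Z_l=\sqrt n(U_l-\mathrm EU_l)$ and $T_\theta=\Lambda_\theta B^*$. By Lemmas 1 and 2,

$$\hat r_{\theta,l}=\bar r_\theta+T_\theta Z_l,\qquad\|\bar r_\theta-r_\theta(X)\|\lesssim\rho_n,\qquad\|\partial_\theta^{\mathbf j}T_\theta\|_{\rm op}\lesssim\rho_n,\tag{C.5}$$

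where $\bar r_\theta$ is conditionally deterministic.

The variable $\langle Z_l,\phi\rangle$ is a centred sum of the independent terms

$$\frac{\sqrt n}{n'}\,\frac{(\Gamma\phi)(t_i)^{\mathrm T}(Y_i-C\tilde X(t_i))}{\hat\mu(t_i)}.$$

So the covariance operator $\Sigma$ of $Z_l$ is bounded by a constant multiple of $\Gamma^2$. To take suprema over $\theta$ we use Sobolev's inequality,

$$\sup_\Theta|G|^2\lesssim\sum_{|\mathbf j|\le q}\int_\Theta|\partial_\theta^{\mathbf j}G|^2,\tag{C.6}$$

which also holds for $G$ with values in a Hilbert space.

**Estimation.** For $\gamma=1$, $\mathrm E\|Z_l\|^2\lesssim\sum_jw_j^2\lesssim1$. Part 2 follows from (C.5) and Markov's inequality.

**Testing.** For $\gamma=1/2$,

$$\sum_jw_j^4\lesssim1,\qquad\max_jw_j^2\lesssim\omega_N^{-1/2},\qquad\sum_jw_j^2\lesssim\omega_1^{1/2}\le n^{1/5}.$$

Expand

$$\langle\hat r_{\theta,1},\hat r_{\theta,2}\rangle=\|\bar r_\theta\|^2+\langle Z_1+Z_2,T_\theta^*\bar r_\theta\rangle+\langle Z_1,T_\theta^*T_\theta Z_2\rangle.$$

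For any bounded operator $G$, independence gives $\mathrm E\langle Z_1,GZ_2\rangle^2\le\|G\|_{\rm op}^2\operatorname{tr}\Sigma^2\lesssim\|G\|_{\rm op}^2$. By (C.5) and (C.6), the last term is $O_P(\rho_n^2)$ uniformly in $\theta$.

If $\|\phi\|=1$, then $\|\Gamma\phi\|\lesssim\omega_N^{-1/4}$ and $\|\Gamma\phi\|_\infty\lesssim n^{1/10}$. For $M\ge2$, Rosenthal's inequality gives

$$\mathrm E|\langle Z_l,\phi\rangle|^M\lesssim\omega_N^{-M/4}+n^{1-2M/5}.$$

This is $o(n^{-q})$ for large $M$. A union bound shows that, with probability tending to one, the middle term is $\lesssim\rho_n\|\bar r_\theta\|$ at all $O(n^q)$ grid points.

It follows that $|\langle\hat r_{\theta,1},\hat r_{\theta,2}\rangle_+^{1/2}-\|\bar r_\theta\||=O_P(\rho_n)$ uniformly on $\Theta_n$. Since $r_\theta(X)$ is Lipschitz in $\theta$, minimizing over the grid proves part 1. ∎

#### C.4 Proof of Theorem 2.2

**Step 1: the perturbations.** Let $u$ attain the minimum in $\kappa_\gamma$. Put $a=a_{u-1}$ and $h=1/\omega_u$, so that $\rho_n=h^{\beta+a}$.

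Take $\Xi$ from Lemma 3 at $(X^0,\theta_0)$ and level $u-1$. The space $\mathcal K_{u-1}(J)$ does not depend on $\theta$. By Lemma 3(1),

$$\Lambda_\theta\Xi(\cdot,s)(t)=g_\theta(t,s)(t-s)^a$$

for every $\theta$, with $g$ smooth. Shrink $U$ to a compact interval and change the sign of $\Xi$ if necessary. We may then assume that $g_\theta(t,t)$ is bounded below by a positive constant for $t\in U$ and $\theta$ in a neighbourhood $\Theta_0$ of $\theta_0$.

Choose an integer $M\ge\beta+2N+1$, a nonzero $\varphi\in C_c^\infty(0,1)$, and $\asymp1/h$ disjoint intervals $(s_i,s_i+h)\subset U$. For signs $\sigma_i$ and a small constant $\varepsilon$, put

$$\Phi_\sigma(t)=\varepsilon h^{\beta+M-1}\sum_i\sigma_i\varphi\Big(\frac{t-s_i}h\Big),\qquad\xi_\sigma(t)=\int_0^t\Xi(t,s)\Phi_\sigma^{(M)}(s)\,ds.$$

Then $\xi_\sigma\in\mathcal T(X^0)$ and $\xi_\sigma(0)=0$. For smooth $G$, integration by parts gives

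$$\int_0^tG(t,s)(t-s)^j\Phi_\sigma^{(M)}(s)\,ds=\sum_{l=j+1}^MG_l(t)\Phi_\sigma^{(M-l)}(t)+\int_0^tG_*(t,s)\Phi_\sigma(s)\,ds,$$

with smooth coefficients and $G_{j+1}(t)=j!\,G(t,t)$. Apply this with $j=1$, $j=u$ and $j=a$ in turn. Interpolating between integer Sobolev norms, we obtain

$$\|\xi_\sigma\|_{\beta+1}\lesssim\varepsilon,\qquad\|\xi_\sigma\|_\infty\lesssim h^{\beta+1},$$

$$C\xi_\sigma=\sum_i\sigma_i\eta_i+O(h^{\beta+N+1}),\qquad\Lambda_\theta\xi_\sigma=\varepsilon\,a!\,h^{\beta+a}g_\theta(t,t)\chi_\sigma+O(h^{\beta+a+1}).$$

Here $\eta_i$ is supported in the $i$th interval, $\|\eta_i\|_\infty\lesssim\varepsilon h^{\beta+u}$, and $\chi_\sigma=\sum_i\sigma_i\varphi^{(M-a-1)}((\cdot-s_i)/h)$. The remainders are uniform.

Let $X_\sigma$ solve the nonlinear trusted equations with $X_{\sigma,J}=X_J^0+\xi_{\sigma,J}$ and $X_{\sigma,I}(0)=X_I^0(0)$. For small $\varepsilon$ it lies in $\mathcal X$. The linearization errors vanish for affine $f$. Otherwise Gronwall's inequality bounds them by $O(h^{2\beta+2})=O(h^{\beta+N+1})$. Since $n^{-1/2}=h^{\beta+u+\gamma/2}$,

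$$CX_\sigma=CX^0+\sum_i\sigma_i\eta_i+o(n^{-1/2}),\tag{C.7}$$

$$r_\theta(X_\sigma)=r_\theta(X^0)+\varepsilon\,a!\,\rho_n\,g_\theta(t,t)\chi_\sigma+o(\rho_n).\tag{C.8}$$

The last term of (C.7) changes the law of the sample by $o(1)$ in total variation, uniformly in $\sigma$. We may therefore drop it.

**Step 2: separation.** The functions $r_\theta(X^0)$ are uniformly smooth. Integration by parts gives $\langle r_\theta(X^0),\chi_\sigma\rangle=O(h^{M-a-1})=o(\rho_n)$. Also $\|\chi_\sigma\|\asymp1$. Pairing (C.8) with $\chi_\sigma$ shows that $\|r_\theta(X_\sigma)\|\gtrsim\varepsilon\rho_n$ on $\Theta_0$.

Outside $\Theta_0$, the norm $\|r_\theta(X^0)\|$ is bounded away from zero by A3. Hence $\delta(X_\sigma)\gtrsim\varepsilon\rho_n$ for every $\sigma$.

**Step 3: testing.** We use the mixture method of Ingster (1993). Put $\eta_\sigma=\sum_i\sigma_i\eta_i$, and let $\sigma,\sigma'$ be independent and uniform. The second moment under $X^0$ of the likelihood ratio of the mixture is

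$$\mathrm E\Big(\int_0^1e^{\eta_\sigma^{\mathrm T}\eta_{\sigma'}}dt\Big)^n\le\exp\Big\{\frac{n^2}2\sum_i\|\eta_i\|^4+O(nh^{4\beta+4u})\Big\}.$$

We used $e^x\le1+x+x^2$ for $|x|\le1$, and $\cosh x\le e^{x^2/2}$. For $\gamma=1/2$ we have $n^2h^{4\beta+4u+1}=1$ and $nh\to\infty$. The bound is thus $\exp\{O(\varepsilon^4)+o(1)\}$. For small $\varepsilon$ and large $n$, the total variation distance is below $\alpha$. This proves part 1.

**Step 4: estimation.** For $\gamma=1$, $n\|\eta_i\|^2\lesssim\varepsilon^2$. For small $\varepsilon$, laws differing in one sign are within $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009) then shows that, for any estimator of $\sigma$, the expected fraction of wrong signs is at least $1/4$ for some $\sigma$. That fraction is at least $1/8$ with probability at least $1/8$.

Apply this to the sign vector whose $r_{\theta_0}(X_\sigma)$ is closest to $\hat r$. By (C.8), sign vectors differing in a fraction $1/8$ of their entries give functions at distance $\gtrsim\varepsilon\rho_n$. The triangle inequality proves part 2. ∎

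### D The results in Section 3

#### D.1 Proof of Theorem 3.1

Let $S\in\{J,J\setminus\{k\}\}$. Stop each path of a complete linking from $S$ at its first observed vertex. The total length is then at most $p-|O|$. At $u=p-|O|$ its value is at least $(|S|-1)u$, which no incomplete linking exceeds. So $N\le1+p-|O|$.

We now show that, whenever an optimal linking $\mathcal P$ has $\Delta_{\mathcal P}(A(t))\ne0$,

$$\dim\mathcal K_u(S)=u|S|-W_u(S),\tag{D.1}$$

whatever the derivatives of $A$ may be. We use dual potentials, as in Ford and Fulkerson (1958) and the structural analysis of Pryce (2001).

**Step 1: potentials.** There are integers $\tau_i^-\le\tau_i^+$ with

$$\tau_i^-\le1\ \ (i\in S),\qquad\tau_i^+\ge u+1\ \ (i\in O),\qquad\tau_i^-\le\tau_j^++1\ \ (j\to i).\tag{D.2}$$

Equality holds at the starts, ends and edges of $\mathcal P$, respectively, and $\tau_i^-=\tau_i^+$ off $\mathcal P$. Summing along the paths gives $\sum_i(\tau_i^+-\tau_i^-)=W_u(S)$.

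To construct them, split each vertex into an arc $i^-\to i^+$ of capacity one and cost zero. Add the following arcs of infinite capacity:

- $j^+\to i^-$ for each edge $j\to i$, of cost one;
- source $\to i^-$ for $i\in S$, of cost one;
- $i^+\to$ sink for $i\in O$, of cost zero;
- sink $\to$ source, of cost $-(u+1)$.

By integrality of network flows, $\mathcal P$ defines a circulation of minimum cost. The optimality conditions give integer potentials, zero at the source, whose increase along an arc is at most its cost if the arc is unsaturated, and at least its cost if it carries flow. Raising $\tau_i^+$ to $\tau_i^-$ at unused vertices gives the stated properties.

**Step 2: lower bound in (D.1).** The equations $(\mathcal D_{l-1}c)_i=0$, $i\notin S$, $l\le u$, define a space of dimension $u|S|$. Let $\mathcal K'$ be its subspace on which $c_{l,i}=0$ whenever $\tau_i^-\le l<\tau_i^+$. Then $\dim\mathcal K'\ge u|S|-W_u(S)$.

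On $\mathcal K'$ we have $c_{l,i}=0$ for all $l<\tau_i^+$, by induction on $l$. Indeed, if $1\le l<\tau_i^-$, then $i\notin S$. So $c_{l,i}$ is a combination of entries $c_{l',j}$ with $l'<l$ and either $j\to i$ or $j=i$. For these, $l'<\tau_i^--1\le\tau_j^+$, and they vanish. As $\tau_i^+\ge u+1$ on $O$, we conclude that $\mathcal K'\subset\mathcal K_u(S)$.

**Step 3: upper bound in (D.1).** Define $\mathcal K''$ by $c_{l,j}=0$ for $j\in O_0$ and $(\mathcal D_{l-1}c)_i=0$ for $i\notin S_0$. Then

$$\dim\mathcal K_u(S)\le\dim\mathcal K''+u(|S|-\#\mathcal P).$$

It suffices to prove that $\dim\mathcal K''\le|\mathcal P|$.

The matrix defining $\mathcal K''$ has rows $(i,l)$ with $i\notin S_0$, and columns $(j,l')$ with $j\notin O_0$. Multiply the rows by $\zeta^{l-\tau_i^-}$ and the columns by $\zeta^{\tau_j^+-l'}$, and let $\zeta\to0$. By (D.2) the limit exists, and every entry containing a derivative of $A$ disappears.

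The limit is the matrix of multiplication by $B(z)=B_0-zB_1$ on polynomial vectors modulo $z^u$. Here $B_0$ keeps the entries of the identity with $\tau_i^-=\tau_i^+$, and $B_1$ keeps the entries $A_{ij}$ with $\tau_i^-=\tau_j^++1$.

The retained term in position $(i,j)$ has degree $\tau_i^--\tau_j^+$. All discarded terms of $\mathrm{Id}-zA$ in that position have higher degree. Moreover,

$$\sum_{i\notin S_0}\tau_i^--\sum_{j\notin O_0}\tau_j^+=|\mathcal P|.$$

Therefore $\det B(z)=\Delta_{\mathcal P}(A)z^{|\mathcal P|}\ne0$. By the Smith normal form, the kernel of $B(z)$ modulo $z^u$ has dimension at most $|\mathcal P|$. Rank cannot increase in a limit, so $\dim\mathcal K''\le|\mathcal P|$.

This proves (D.1). The condition $\Delta_{\mathcal P}\ne0$ is open, so the dimensions are constant as B2 requires. Substitution in (2.1) gives the formula for $a_u$.

**Step 4: the condition on $\mathcal K_N(J)$.** Take potentials for $u=N-1$, $S=J$ and a complete optimal linking. Add one to all of them except $\tau_j^-$, $j\in J$. The result satisfies (D.2) for $u=N$, and

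$$\sum_i(\tau_i^+-\tau_i^-)=W_{N-1}(J)+|J|=W_N(J).$$

By Step 2 and (D.1), the corresponding $\mathcal K'$ equals $\mathcal K_N(J)$. Since $\tau_j^+\ge2$ on $J$, we get $c_{1,J}=0$. The trusted equations give $c_{1,I}=0$. ∎

#### D.2 Proof of Corollary 3.1

Put $\nu=\ell(J)-\ell(J\setminus\{k\})$. Removing from a linking its path that starts at $k$, if there is one, shows that $\nu\ge d$ and $0\le a_u\le(u-d)_+$. By the choice of $N$, $a_{N-1}=N-1-\nu$. Lemma 3(3) then gives $a_u\ge u-\nu$ for $u<N$.

If $\nu=d$, it follows that $a_u=(u-d)_+$ and $d<N$. The minimum in (1.3) is attained at $u=d+1$ and equals $\kappa^*$.

If $\nu>d$, the term $u=N$ gives, for large $\beta$,

$$\kappa_{1/2}\le\frac12-\frac{4\nu+5}{2(4\beta+4N+1)}<\frac12-\frac{4d+5}{2(4\beta+4d+5)}=\kappa^*.\qquad∎$$

#### D.3 Proof of Theorem 3.2

The shortest linkings from $J$ with one, two and three paths have lengths $1$, $m+1$ and $3m+1$. The first two do not use $w$. All three can be chosen to avoid the edge $z_1\to y_3$, and then $\Delta_{\mathcal P}=\pm1$. The proof of Theorem 3.1 gives B2 for all values of its arguments, with $N=2m+1$ and $a_u=(u-2m)_+$. The outputs determine $z_1,z_2,x,w$ in turn, so B3 holds.

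Put $s=\beta+1$, $\Omega=n^{1/(2s+2m)}$ and $\omega=\Omega^{2s/(s+m)}$. As $s\le m/3$, we have $\omega\le\Omega^{1/2}$. Take a nonzero $\varphi\in C_c^\infty(0,1)$ and let $\chi(t)=\varphi(t)\cos\omega t$. Following the classical idea of averaging a fast oscillation, set

$$z_1=\sqrt2\,\varepsilon\Omega^{-s}\chi\cos\Omega t,\qquad z_2=-\varepsilon^2\Omega^{-2s}\chi^2\cos2\Omega t,\qquad x=-\varepsilon^2\Omega^{-2s}\chi^2,\qquad w=x^{(m)}.$$

Since $\Omega^{-2s}\omega^{m+s}=1$, the $H^s$ norms of $z_1,z_2,w$ are $O(\varepsilon)$. So this trajectory lies in $\mathcal X$ for small $\varepsilon$.

We have $x+z_2+z_1^2=0$, and hence $y_3=0$. For $i=1,2$, integrate the fast cosine by parts $M$ times in

$$y_i(t)=\int_0^t\frac{(t-v)^{m-1}}{(m-1)!}z_i(v)\,dv.$$

The boundary terms vanish at $0$, and at $t$ they are $O(\varepsilon\Omega^{-s-m})$. The remainder is $O(\varepsilon\Omega^{-s}(\omega/\Omega)^M)$. Taking $M=2m$ gives $\|y_i\|_\infty\lesssim\varepsilon n^{-1/2}$. The law of the sample is therefore within $O(\varepsilon)$ in total variation of its law under $X^0$.

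On the other hand,

$$\delta(X)=\|w'\|\asymp\varepsilon^2\Omega^{-2s}\omega^{m+1}=\varepsilon^2n^{-\beta s/(s+m)^2}.$$

Here $\kappa_{1/2}=\beta/(2s+4m+1/2)$. The new exponent is smaller exactly when $s^2+2sm+s/2<m^2$, which holds for $s\le m/3$. ∎
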